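# A Threshold in Group Size for Pursuit Learning of Boolean Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A team of pursuit automata can learn a Boolean function of $n$ inputs from noisy payoffs, with one automaton for each minterm. Since $G$ automata share a table of $2^G$ estimates, the team is divided into small groups. This paper determines how the number of trials depends on the group size $G$, when the learning parameter and the choice among tied table entries are optimized. The dependence is not monotone. The cost grows exponentially with $G$ up to a sharp threshold near $(\log_2 n)/h(\theta)$, where $\theta$ is the probability at which convergence is declared and $h$ is the binary entropy. Above the threshold it falls to $\Theta(n2^nG)$, which no learner with the same observations can improve. In particular the undivided team needs only $\Theta(n4^n)$ trials, although its table has $2^{2^n}$ entries. It suffices to pursue the most recently rewarded of the best entries. If each automaton instead settles ties from its own estimates, the cost remains exponential.**

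## I. Introduction

A Boolean function of $n$ inputs is specified by the $N=2^n$ coefficients of its minterm expansion. Mukhopadhyay and Thathachar [1] gave each coefficient to a two-action learning automaton. They trained the team, from a common random payoff, by a game version of the pursuit algorithm of Thathachar and Sastry [2], [3].

This algorithm estimates the reward probability of every tuple of actions. With six inputs there are already $2^{64}$ tuples, and the undivided team was rejected in [1] for this reason. Some input lines were used instead to select one of many small groups, each with its own table. The group size was left to convenience, and the authors remarked that no estimate of a team's speed was available. We ask what the choice of group size costs in trials.

Earlier analyses do not answer this question. The convergence arguments in [1], [3], the finite-time bounds of Rajaraman and Sastry [4], and the corrected analysis of Martin and Tilak [5] all wait until every action has been sampled many times. For a group of $G$ automata, such an argument cannot give fewer than $2^G$ plays. The decentralized algorithm of [6] avoids the large table by changing the estimator.

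Other algorithms are known to optimize noisy additive payoffs in polynomial time, among them ant colony and voting algorithms [7], [8]. Thus polynomial learnability of the game is not itself the issue. It is also known that greedy bandit algorithms can profit from having many arms [9], but there every arm under consideration is tried first.

We show that the algorithm of [1], with its table and its update unchanged, is optimal up to a constant factor in large groups if ties are settled by recency. We also find the group size at which this begins. Groups somewhat below that size are slower than groups somewhat above it.

## II. Learning Automata Model with a Group Selector

Let $f\in\{0,1\}^N$ be the unknown vector of coefficients. The selector divides the input patterns into $M=N/G$ groups of $G$ patterns, where $G$ is a power of two. The undivided team has $G=N$.

In each *trial* an input pattern is drawn uniformly and independently, and its group is called. The automata of that group choose a tuple $a\in\{0,1\}^G$. The payoff is 1 (reward) or 0 (penalty). The reward probability is $1-\eta$ if the coefficient chosen for the drawn pattern is correct, and $\eta$ otherwise. Here $0<\eta<1/2$, and we put $\gamma=1-2\eta$.

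As in [1], only the called group is updated, and it learns only from its tuples and payoffs. It therefore plays a game with reward probabilities

$$d(a)=\eta+\frac{\gamma}{G}\,\#\{i:a_i=f_i\}.\tag{1}$$

The trials in which a given group is called are its *plays*, numbered $k=0,1,\dots$. Play $k$ has tuple $a(k)$ and payoff $B(k)$.

We use the convergence criterion of the experiments in [1]. Fix $\theta\in(1/2,1)$. Let $T$ be the first number of trials after which every automaton of the team has an action of probability at least $\theta$. The team *learns $f$ within $t$ trials* if $T\le t$ and these actions are the coefficients of $f$. In [1], $\eta=0.1$ and $\theta=0.9$.

Throughout, $h(x)=-x\log_2x-(1-x)\log_2(1-x)$. Constants may depend on $\eta$, $\theta$ and the fixed parameters of a statement. They never depend on $n$, $G$, $f$, the learning parameter or the tie rule.

## III. Pursuit Algorithm and the Choice of Group Size

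### A. Algorithm

Consider one group.

1) At play $k$, the automata choose independently, and automaton $i$ chooses 1 with probability $p_i(k)$. Initially $p_i(0)=1/2$.
2) The estimate $\hat d_k(a)$ is the fraction of rewards among the plays of $a$ before play $k$. It is 0 if there were none. No preliminary sweep of the table is made.
3) Automaton $i$ forms the vector $\hat E^i(k)$ with entries $\hat E^i_b(k)=\max\{\hat d_k(a):a_i=b\}$, $b=0,1$.
4) It selects an action $H_i(k)$ that maximizes this vector.

For a fixed learning parameter $\lambda\in(0,1)$, the update is

$$p(k+1)=p(k)+\lambda\,[H(k)-p(k)].\tag{2}$$

### B. Tie Rules

If $\hat d_k$ has a unique maximizer, then $H(k)$ is that tuple. Otherwise a choice is needed, and [1] does not prescribe one. We distinguish the following rules.

1) A *joint rule* takes $H(k)$ to be one of the maximizers of $\hat d_k$. It may use the whole history of the group and coin flips private to the group. Until the group's first reward it takes $H(k)=(0,\dots,0)$.
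2) The *recency rule* is the joint rule that takes the most recently rewarded maximizer.
3) In a *local rule*, $H_i(k)$ is a function of $i$, of $\hat E^i(0),\dots,\hat E^i(k)$, and of an independent random seed, which may be shared. Examples are tossing a coin, taking the lower index, keeping the previous choice, and favoring the more probable action.

Let $T^*(n,G)$ be the least $t$ for which some $\lambda$ and some joint rule learn each $f$ within $t$ trials with probability at least $1/2$.

### C. Theorem 1

*Let $G_c=(\log_2n)/h(\theta)$ and $0<\varepsilon<1$. There are $c,C>0$ such that the following hold for all large $n$.*

*(a) If $G\le(1-\varepsilon)G_c$, then*
$$c\,2^{cG}\le \frac{T^*(n,G)}{n2^n}\le C\,G^2\,2^G .$$

*(b) If $G\ge(1+\varepsilon)G_c$, then*
$$c\,G\le \frac{T^*(n,G)}{n2^n}\le C\,G .$$

*The recency rule attains both upper bounds with failure probability $O(2^{-n})$. The lower bound in (b) holds for every $G$ and for every learner that observes only the called groups, its own tuples and the payoffs.*

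### D. Proof

See the Appendix.

### E. Comment

For $\theta=0.9$ we have $G_c\approx2.13\log_2n$. Take $\varepsilon=1/4$. Since $G$ is a power of two, the theorem covers all group sizes but at most one. If $G$ is the largest size covered by (a), then $4G$ is covered by (b). Making these groups four times larger *reduces* the number of trials by a factor $n^{\Omega(1)}$.

The threshold has a simple explanation. A group near convergence plays tuples from a Hamming ball with about $2^{h(\theta)G}$ elements. When this number is much smaller than $n$, there is some group, among the exponentially many, in which every tuple of the ball is penalized at its first play. That group can then pursue poor tuples with perfect records for a long time. When the number is much larger than $n$, a group finishes before repetitions of tuples become common.

## IV. Speed of Convergence in Large Groups

The upper bound in Theorem 1(b) comes from a more precise result, which gives the convergence time as a function of $\lambda$. Put

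$$\tau=\frac{\eta\ln(2\theta)-(1-\eta)\ln(2-2\theta)}{\gamma}.\tag{3}$$

### A. Theorem 2

*Let $0<\beta<h(\theta)$ and $\varepsilon>0$. There are $c>0$ and $G_0$ with the following property. Suppose $G\ge G_0$, $2^{-\beta G}\le\lambda\le c/G$, and the recency rule is used. Then for each $f$, with probability at least $1-4Ne^{-c/(\lambda G)}$, the team learns $f$ and*

$$(\tau-\varepsilon)\frac N\lambda\le T\le(\tau+\varepsilon)\frac N\lambda .$$

The next theorem shows that the tie rule is essential.

### B. Theorem 3

*For every $\varepsilon>0$ there is $c>0$ such that, for all large $G$, every local rule and every $\lambda\le1/2$, a uniformly random $f$ is learned within $M2^{cG}$ trials with probability at most $\varepsilon$.*

### C. Proof

Both theorems are proved in the Appendix.

### D. Comment

For the parameters of [1], $\tau\approx1.88$. In the range of Theorem 2, the leading term of $T$ does not depend on the group size. The group size enters through the learning parameter, which we take of order $1/(nG)$.

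Only tuples that have been played need to be stored. The undivided team with the recency rule therefore stores $O(n4^n)$ of its $2^{2^n}$ estimates. With a local rule and $\lambda\le1/2$, the same team needs $2^{\Omega(2^n)}$ trials.

## V. Conclusion

The size of the table does not determine the cost of pursuit learning of a Boolean function. For the undivided team, analyses that sample every tuple, as in [1], [3]–[5], can give only bounds doubly exponential in $n$. The true order under the recency rule is $n4^n$. Above the threshold, dividing the team saves only a factor proportional to the number of groups, and dividing it just past the threshold increases the cost.

The results are asymptotic and make no numerical prediction for six inputs. They concern the state of the team when convergence is declared, and not its limit if training is continued indefinitely. The base of the exponential in Theorem 1(a) has not been determined.

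## Appendix

Lemma 1 shows that a large group follows a differential equation, and Theorem 2 is deduced from it. Lemmas 2–4 supply the other three bounds of Theorem 1. Theorem 3 is proved last.

Lemma 1 uses the correction-term device of stochastic approximation [10]. The choice of a step small enough to control all coordinates at once is familiar from the study of genetic drift [11]. Lemma 2 is an application of Fano's inequality [12], and Lemma 3 is the classical argument of [1], [4], with the uniform control in time called for in [5]. We use the Chernoff and Hoeffding inequalities, including the maximal form for martingales [13].

Under a joint rule, the sequences of plays of different groups can be generated independently of one another and of the order in which groups are called. We write $\bar p=G^{-1}\sum_ip_i$. By (2), every action has probability at least $(1-\lambda)^k/2$ at play $k$.

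Let $m$ solve

$$m'(s)=\frac{\gamma\,m(1-m)}{\eta+\gamma m},\qquad m(0)=\tfrac12 .\tag{4}$$

It is strictly increasing and stays below 1. Since $\eta+\gamma m=\eta(1-m)+(1-\eta)m$, separation of variables gives $m(\tau)=\theta$.

**Lemma 1:** Let $L,\delta>0$ satisfy $\mu:=m(L)+\delta<1$, and let $0<\beta<h(\mu)$. There are $c>0$ and $G_0$ such that the following holds for a group using the recency rule, if $G\ge G_0$ and $2^{-\beta G}\le\lambda\le c/G$. With probability at least $1-2Ge^{-c/(\lambda G)}$, each automaton's probability of its correct action is within $\delta$ of $m(\lambda k/G)$ for all $k\le LG/\lambda$.

*Proof:* Rename the actions so that 1 is always correct. This affects only the value of $H$ before the first reward, which the proof does not use. Put

$$K=\lfloor LG/\lambda\rfloor,\qquad e(k)=\max_i|p_i(k)-m(\lambda k/G)|,$$

and let $\kappa$ be the first $k$ with $e(k)>\delta$. Let $\mathbb E_k$ denote expectation given the plays before play $k$.

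We first bound the probability of a repetition. Suppose $k<\min(\kappa,K)$, so that all $p_i(k)$ lie in $[1-\mu,\mu]$. Let $P_k$ be the product law of $a(k)$, and fix $\beta'\in(\beta,h(\mu))$. Given the past, $-\log_2P_k(a(k))$ is a sum of $G$ independent terms in $[0,-\log_2(1-\mu)]$, with total mean at least $Gh(\mu)$. By Hoeffding's inequality, $P_k(a(k))>2^{-\beta'G}$ has probability at most $e^{-c_1G}$ for a constant $c_1>0$. At most $LG2^{\beta G}$ tuples have been played. Hence, for large $G$, the conditional probability that $a(k)$ has been played before is at most

$$e^{-c_1G}+LG\,2^{-(\beta'-\beta)G}\le G^{-2}.\tag{5}$$

If $a(k)$ is new and rewarded, it becomes the most recently rewarded maximizer. If it is new and penalized, no estimate changes. Thus for a new tuple

$$H(k+1)-H(k)=B(k)\,[a(k)-H(k)].$$

Put $D(k)=\eta+\gamma\bar p(k)$. From (1), with the argument $k$ suppressed,

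$$\mathbb E_kB=D,\qquad \mathbb E_k[Ba_i]=p_iD+\frac\gamma G\,p_i(1-p_i).$$

Together with (5), this gives, for $k<\min(\kappa,K)$,

$$\Big|\mathbb E_k[H_i(k+1)-H_i(k)]-D(p_i-H_i)-\frac\gamma G\,p_i(1-p_i)\Big|\le G^{-2}.\tag{6}$$

Now define $y_i(k)=p_i(k)+\lambda H_i(k)/D(k)$. Its increment is

$$\lambda(H_i-p_i)+\frac{\lambda\,[H_i(k+1)-H_i(k)]}{D(k)}+\lambda H_i(k+1)\Big[\frac1{D(k+1)}-\frac1{D(k)}\Big].$$

The last term has absolute value at most $\lambda^2/\eta^2$. On taking expectations and using (6), the terms in $H_i-p_i$ cancel. With $F_i(p)=\gamma p_i(1-p_i)/(\eta+\gamma\bar p)$ we obtain, for $k<\min(\kappa,K)$,

$$\Big|\mathbb E_k[y_i(k+1)-y_i(k)]-\frac\lambda GF_i(p(k))\Big|\le\frac{\lambda}{\eta G^2}+\frac{\lambda^2}{\eta^2}.\tag{7}$$

The increments of $y_i$ are always at most $2\lambda/\eta$ in absolute value. Its martingale part $W_i$, with $W_i(0)=0$, therefore has increments bounded by $4\lambda/\eta$. Put $\delta'=\frac12\delta e^{-L/\eta^2}$. The maximal martingale inequality gives

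$$\Pr\Big[\max_i\max_{k\le K}|W_i(k)|>\delta'\Big]\le2G\exp\Big(-\frac{\delta'^2\eta^2}{32L\lambda G}\Big).\tag{8}$$

Suppose the event in (8) does not occur. On $[0,1]^G$, in the maximum norm, $F$ is bounded by $1/\eta$ and has Lipschitz constant at most $\eta^{-2}$. Sum (7), use $0\le y_i-p_i\le\lambda/\eta$, and subtract the integrated form of (4). Replacing the integral by its Riemann sum costs $O(\lambda/G)$. For $k\le\min(\kappa,K)$ the result is

$$e(k)\le\delta'+C_1\Big(\frac1G+\lambda G\Big)+\frac{\lambda}{G\eta^2}\sum_{j<k}e(j),$$

where $C_1$ depends only on $L$ and $\eta$. Choose $G_0$ large and $c$ small, so that the middle term is at most $\delta'$. The discrete Gronwall inequality gives $e(k)\le2\delta'e^{L/\eta^2}=\delta$ for these $k$. Hence $\kappa>K$, and (8) gives the stated probability. ∎

**Proof of Theorem 2:** We may decrease $\varepsilon$ so that $\varepsilon<\tau$ and $h(m(\tau+2\varepsilon))>\beta$. Put $L=\tau+2\varepsilon$. Choose $\delta<\theta-\frac12$ so small that Lemma 1 applies and

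$$m(\tau-\varepsilon/2)+\delta<\theta<m(\tau+\varepsilon/2)-\delta .$$

Let $t_-=\lceil(\tau-\varepsilon)N/\lambda\rceil$ and $t_+=\lfloor(\tau+\varepsilon)N/\lambda\rfloor$. The number of plays of a group in $t_\pm$ trials is binomial with mean $t_\pm G/N$. It is within $\varepsilon G/(2\lambda)$ of $(\tau\pm\varepsilon)G/\lambda$, except with probability $2e^{-cG/\lambda}$. These estimates and the conclusion of Lemma 1 hold for all groups, except with probability

$$2Ne^{-c/(\lambda G)}+4Me^{-cG/\lambda}\le4Ne^{-c/(\lambda G)}.$$

Suppose they hold. Through trial $t_+$, every wrong action has probability at most $\frac12+\delta<\theta$. Through trial $t_-$, every correct action has probability below $\theta$. After trial $t_+$, every correct action has probability above $\theta$. Thus $t_-<T\le t_+$, and the team learns $f$. ∎

**Lemma 2:** Suppose a learner is told the called group in each trial, chooses a tuple, and sees the payoff. If it identifies each $f$ within $t$ trials with probability at least $1/2$, then

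$$t\ge\frac{\eta(1-\eta)\ln2}{\gamma^2}\Big(\frac n2-1\Big)NG .$$

*Proof:* Let $Q_j$ be the law of the record of $t$ trials, including the learner's coin flips, when $f$ is the single minterm $j$. Let $Q_0$ be its law when $f=0$. A learner that stops early may continue with arbitrary tuples.

The reward probabilities under $Q_j$ and $Q_0$ differ only when the group of $j$ is called. This has probability $G/N$, and the difference is then $\gamma/G$ in absolute value. The relative entropy of a Bernoulli law of mean $x$ from one of mean $y$ is at most $(x-y)^2/[y(1-y)]$. By the chain rule,

$$\mathrm{KL}(Q_j\|Q_0)\le\frac{t\gamma^2}{\eta(1-\eta)NG}.$$

For uniform $j$, the mutual information $I$ between $j$ and the record is at most the average of these relative entropies. Fano's inequality requires $I\ge\frac12\ln N-\ln2$. ∎

**Lemma 3:** Let $G\le n$ and $\lambda=1/(AnG^32^G)$, where $A$ is a sufficiently large constant. Every joint rule learns each $f$ within $O(nNG^22^G)$ trials, with failure probability $O(1/N)$.

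*Proof:* Put $\rho=(\theta-\frac12)/2$ and $k_0=\lfloor\rho/(\lambda G)\rfloor$. For $k\le k_0$, no action has probability above $\frac12+\rho<\theta$. Also each tuple has probability at least $2^{-G}(1-\lambda)^{kG}\ge2^{-G-1}$. Except with probability $e^{-r/4}$, a given tuple is therefore played at least

$$r=k_02^{-G-2}\ge\rho AnG^2/8$$

times in the first $k_0$ plays.

Generate the successive payoffs of each tuple in advance. If $S_j$ is the sum of the first $j$ payoffs of $a$, then $\exp\{\pm4x(S_j-jd(a))-2x^2j\}$ is a supermartingale. Consequently

$$\Pr\big[\,|S_j/j-d(a)|\ge x\text{ for some }j\ge r\,\big]\le2e^{-2rx^2}.$$

Take $x=\gamma/(2G)$, which is half the gap between the best and second-best tuples. There are $M2^G\le4^n$ tuples in all. For large $A$, a union bound shows that, with probability $1-O(1/N)$, the correct tuple is the unique maximizer in every group for all $k\ge k_0$.

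On this event, wrong actions never reach probability $\theta$. Correct actions have probability at least $\theta$ from play $k_1=k_0+\lceil\lambda^{-1}\ln\frac1{1-\theta}\rceil$ onward. After $2Mk_1=O(nNG^22^G)$ trials, every group has had $k_1$ plays, except with probability $Me^{-k_1/4}=O(1/N)$. ∎

**Lemma 4:** Let $0<\varepsilon<1$, $\alpha=\min\{1/20,h(\theta)/2\}$ and $K=\lfloor n2^{\alpha G}/48\rfloor$. Let all coefficients of $f$ be 1. There is $G_0$ such that, for large $n$, for $G_0\le G\le(1-\varepsilon)G_c$, and for every $\lambda$ and every joint rule,

$$\Pr\big[\min_ip_i(k)<\theta\text{ for all }k\le K\big]\ge2^{-n/2}.$$

*Proof:* Suppose first that $\lambda\ge2/n$. As long as automaton 1 has never played 1, we have $H_1(k)=0$, and hence $p_1(k)=(1-\lambda)^k/2$. Since $1-x/2\ge2^{-x}$ on $[0,1]$, this lasts forever with probability

$$\prod_{k\ge0}\Big(1-\frac{(1-\lambda)^k}2\Big)\ge2^{-1/\lambda}\ge2^{-n/2}.$$

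Now suppose $\lambda<2/n$. Choose $\sigma\in(\frac12,\theta)$ with $(1-\varepsilon)h(\sigma)\le(1-\varepsilon/2)h(\theta)$. Let $V$ be the set of tuples with at least $\sigma G$ ones. The entropy bound for a Hamming ball gives

$$|V|\le2^{h(\sigma)G}\le n^{1-\varepsilon/2}.$$

Put $R=\lceil2^{\alpha G}\rceil$, so that $R\le2\sqrt n$. Choose $R$ tuples, called *decoys*, each with at most $G/2$ ones and with pairwise Hamming distances greater than $G/3$. Gilbert's greedy selection supplies at least $2^{G-1-h(1/3)G}\ge2^{0.08G-1}$ such tuples, which is enough for large $G_0$.

A decoy $u$ is *approached* at $k$ if $\|p(k)-u\|_1\le G/8$. It is *intact* at $k$ if it has not been approached at any time up to and including $k$. We need two facts.

First, $\|p(k+1)-p(k)\|_1\le\lambda G$. Approaches to different decoys are therefore at least $1/(12\lambda)>n/24$ plays apart. For large $G_0$ we have $(R-1)n/24\ge K$. Hence, on every sample path, some decoy is still intact at $K$.

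Second, the inequality of arithmetic and geometric means shows that an intact decoy has probability at most $(7/8)^G$. For large $G_0$, the intact decoys together have probability at most

$$R(7/8)^G\le2^{-\alpha G}\le\tfrac12 .\tag{9}$$

Let $\mathcal A$ be the event that the following all occur.

1) The first $R$ plays are the decoys, in a fixed order, and all are rewarded.
2) No intact decoy is played at any $k$ with $R\le k<K$.
3) Every tuple of $V$ played before $K$ is penalized at its first play.

On $\mathcal A$, some decoy has estimate 1 at each $k$ with $1\le k\le K$, while no tuple of $V$ does. A joint rule must then choose $H(k)\notin V$. Also $H(0)\notin V$. By (2), $\bar p(k)\le\sigma<\theta$ for all $k\le K$.

It remains to bound $\Pr[\mathcal A]$. Consider a modified process in which 1) and the penalties in 3) are imposed, and each later tuple is drawn conditionally on not being an intact decoy. All its paths lie in $\mathcal A$. We compare the true and modified probabilities of such a path, one play at a time.

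For large $n$ we have $\lambda RG\le\frac12$, so each play in 1) has true probability at least $\eta2^{-G-1}$. Each imposed penalty has true probability at least $\eta$. Each conditioning contributes a factor at least $1-2^{-\alpha G}$, by (9). Summing over paths gives

$$\Pr[\mathcal A]\ge(\eta2^{-G-1})^R\;\eta^{|V|}\;(1-2^{-\alpha G})^K .$$

The first two factors are $2^{-o(n)}$, uniformly in the stated range of $G$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, the third is at least $2^{-n/24}$. The product exceeds $2^{-n/2}$ for large $n$. ∎

**Proof of Theorem 1:** The lower bound in (b) is Lemma 2. For the upper bound, choose $\beta$ with $h(\theta)/(1+\varepsilon)<\beta<h(\theta)$. Let $c_0$ be the constant of Theorem 2 for this $\beta$ and tolerance 1, and put $\lambda=c_0/(2nG)$. The hypothesis of (b) says that $n\le2^{h(\theta)G/(1+\varepsilon)}$. Hence $G\ge G_0$ and $\lambda\ge2^{-\beta G}$ for large $n$. By Theorem 2, the team learns $f$ within $2(\tau+1)nNG/c_0$ trials, except with probability $4Ne^{-2n}\le4/N$.

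The upper bound in (a) is Lemma 3. For the lower bound, let $G_0$ and $K$ be as in Lemma 4. If $G<G_0$, Lemma 2 suffices. Otherwise take $f=(1,\dots,1)$ and condition on the order of calls in the first $\lfloor MK/2\rfloor$ trials. At least $M/2$ groups have at most $K$ plays. If the event of Lemma 4 occurs in any of them, the team has not learned $f$. By independence, the probability of learning is at most

$$(1-2^{-n/2})^{M/2}\le\exp\big(-2^{n/2}/(2G)\big),$$

which tends to zero. Therefore $T^*\ge MK/2\ge nN2^{\alpha G}/(200G)$ for large $n$. This is at least $c\,nN2^{cG}$ for a suitable $c>0$. ∎

**Proof of Theorem 3:** Fix the seed and consider one group. Generate its actions from independent uniform variables $U_i(k)$, with $a_i(k)=1$ when $U_i(k)\le p_i(k)$.

Every play is rewarded with conditional probability at least $\eta$. We can therefore choose a constant $\ell$ so that the first $\ell$ plays contain at least four rewards with probability at least $1-\varepsilon/2$. Since $\lambda\le\frac12$, every action has probability at least $2^{-\ell}$ during these plays. They contain a repeated tuple with probability at most $\ell^2(1-2^{-\ell})^G$.

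Fix $k_1<k_2<k_3<k_4<\ell$. Define a *shadow* of automaton $i$, with probabilities $p_i^\circ$ and actions $a_i^\circ$. It uses the same variables $U_i$, tie rule and update, but receives the following vectors in place of $\hat E^i(k)$:

1) $(0,0)$ for $k\le k_1$;
2) 1 on the action $a_i^\circ(k_1)$ and 0 on the other action, for $k_1<k\le k_2$;
3) $(1,1)$ for $k>k_2$.

The shadows are independent of one another and of $f$. The whole sequence $p_i^\circ$ is determined by $U_i(k_1)$. Put

$$S=\{i:a_i^\circ(k_1)\ne a_i^\circ(k_2),\ a_i^\circ(k_3)\ne a_i^\circ(k_4)\}.$$

Suppose the first four rewards occur at $k_1,\dots,k_4$ and the first $\ell$ tuples are distinct. Then each automaton $i\in S$ agrees with its shadow up to and including the first repetition of $a(k_3)$ or $a(k_4)$. Through play $k_2$, this follows directly from the definition of the estimates. For $k_2<k\le\ell$, the tuples $a(k_1),a(k_2)$ have estimate 1 and differ in coordinate $i$, so $\hat E^i(k)=(1,1)$. After that, $a(k_3),a(k_4)$ serve the same purpose until one of them is repeated.

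Consequently, if all correct actions of the group have probability at least $\theta$ at some time up to $K$, then one of the following holds for some $k\le K$:

(i) $k\ge\ell$ and $a^\circ(k)$ agrees with $a^\circ(k_3)$ on $S$;

(ii) $k\ge\ell$ and $a^\circ(k)$ agrees with $a^\circ(k_4)$ on $S$;

(iii) for every $i\in S$, shadow $i$ gives $f_i$ probability at least $\theta$ at time $k$.

We bound these events without conditioning on the rewards. For fixed $k$, each is an intersection of $G$ independent events, one for each coordinate. Each coordinate violates its condition with probability at least $2^{-3\ell}$. For (i) and (ii), condition on $U_i(k_1)$ and $U_i(k)$, and prescribe the shadow's actions at $k_2,k_3,k_4$. For (iii), we have $\Pr[i\in S]\ge2^{-2\ell}$, and $f_i$ is an independent fair bit.

A union bound over $k$ and $k_1,\dots,k_4$ shows that the probability of the group being correct at some time up to $K$ is at most

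$$\frac\varepsilon2+\ell^2(1-2^{-\ell})^G+3\ell^4(K+1)(1-2^{-3\ell})^G .$$

Take $K=\lfloor4^{cG}\rfloor$, with $c$ so small that the last term tends to zero. By Markov's inequality, the group has more than $K$ plays in $M2^{cG}$ trials with probability at most $2^{-cG}$. The total is at most $\varepsilon$ for large $G$. ∎

## References

[1] S. Mukhopadhyay and M. A. L. Thathachar, "Associative learning of Boolean functions," *IEEE Trans. Syst. Man Cybern.*, vol. 19, pp. 1008–1015, 1989.

[2] M. A. L. Thathachar and P. S. Sastry, "Estimator algorithms for learning automata," Platinum Jubilee Conf. Syst. and Signal Processing, Bangalore, India, 1986.

[3] M. A. L. Thathachar and P. S. Sastry, "Learning optimal discriminant functions through a cooperative game of automata," *IEEE Trans. Syst. Man Cybern.*, vol. SMC-17, pp. 73–85, 1987.

[4] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst. Man Cybern. B*, vol. 26, pp. 590–598, 1996.

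[5] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

[6] O. Tilak, R. Martin, and S. Mukhopadhyay, "Decentralized indirect methods for learning automata games," *IEEE Trans. Syst. Man Cybern. B*, vol. 41, pp. 1213–1223, 2011.

[7] T. Friedrich, T. Kötzing, M. S. Krejca, and A. M. Sutton, "Robustness of ant colony optimization to noise," *Evol. Comput.*, vol. 24, pp. 237–254, 2016.

[8] J. E. Rowe and Aishwaryaprajna, "The benefits and limitations of voting mechanisms in evolutionary optimisation," in *Proc. FOGA*, 2019, pp. 34–42.

[9] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," in *Adv. Neural Inf. Process. Syst.*, vol. 33, 2020, pp. 1713–1723.

[10] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.

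[11] D. Sudholt and C. Witt, "Update strength in EDAs and ACO: How to avoid genetic drift," in *Proc. GECCO*, 2016, arXiv:1607.04063.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
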